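\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{de}[teo]{Definition}
\newtheorem{con}[teo]{Condition}
\theoremstyle{definition}
\newtheorem{re}[teo]{Remark}

\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\integer}{\mathbb{Z}}
\renewcommand{\epsilon}{\varepsilon}

\title{\bf A short proof of propagation of chaos for the General Repeated
Balls into Bins process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In the General Repeated Balls into Bins process each occupied bin, out of
  $L$, releases one ball per round, and the released balls are redistributed by
  a symmetric random rule. Suppose that the two site marginal of the rule is
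  within $O(1/L)$ of a product measure, whose factor is a Lipschitz function of
  the empirical measure. Cancrini and Posta proved that if the initial
  empirical measure deviates from its limit by any fixed amount with probability
  $O(L^{-1/2})$, then the same is true on finite time intervals. We give a one
  page proof of this theorem. It does not need their symmetry and moment
  assumptions on the initial state. It also propagates the bound $O(1/L)$,
  which is optimal for this class of rules.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A large system of interacting components exhibits \emph{propagation of chaos}
when its empirical measure, if nearly deterministic at time zero, remains close
to the distribution of a single \emph{nonlinear} process. The notion is due to
Kac \cite{Ka}, and \cite{Sz} is the standard reference. It is more delicate
when many components jump at the same time, because one update may then
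correlate all of them, see for instance \cite{An:DP:Fi}.

The \emph{General Repeated Balls into Bins} (GRBB) process is a system of this
kind. There are $L$ bins. In each round every occupied bin releases a ball, and
the released balls are redistributed together according to a random rule. If
they choose their bins uniformly and independently, one obtains the process of
\cite{Be:Cl:Na:Pa:Po}, for which Cancrini and Posta proved qualitative
propagation of chaos in \cite{Ca:Po:19}. In \cite{Ca:Po} they treated symmetric
rules whose two site marginal is within $O(1/L)$ of a product measure that
depends in a Lipschitz way on the empirical measure. Their main result,
Theorem~2.5 of \cite{Ca:Po}, concerns symmetric initial states with bounded mean
occupation. It states that the bound $O(L^{-1/2})$ on the probability of each
fixed total variation deviation passes from time zero to any finite time
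interval.

The only proof of this theorem known to us is the one in \cite{Ca:Po}. It splits
the error at each step into a fluctuation, a bias and an inherited part. It then
sorts the bins by occupation number to estimate variances and covariances,
controls the tail of the random empirical measure through the conservation of
the balls, and optimizes a cutoff that grows with $L$.

Two observations make most of this work unnecessary. First, the fluctuation and
the bias need not be separated. Their sum is an average of $L$ bounded vectors
of $\ell^2$, one for each bin, and the assumption on the rule says directly that
these vectors are almost orthogonal in mean. Second, the distance
$\sup_A(p(A)-q(A))$ is a one sided expression, so only the tail of $p$ has to be
controlled. We take for $p$ the distribution of the nonlinear process. This is
deterministic and independent of $L$, so a fixed cutoff suffices and no tail
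estimate for the particle system is needed.

The outcome is an explicit inequality, Theorem~\ref{teo:main}, which holds under
the same assumptions on the rule and for an arbitrary initial state. It contains
Theorem~2.5 of \cite{Ca:Po}. It also shows that an initial bound of order $1/L$
is propagated, which answers in part the question on faster rates raised in
Remark~2.6 of \cite{Ca:Po}.

The tools are classical. From \cite{Ca:Po} we keep the map $F$ that drives the
limiting evolution, the iteration in time, and the use of a cutoff together with
the Cauchy--Schwarz inequality. Expanding a square in order to use a two site
marginal is the argument of Proposition~2.2 in Chapter~I of \cite{Sz}. The one
sided estimate is the idea behind Scheff\'e's lemma \cite{Sc}, and $\ell^2$
bounds for empirical distributions are common in statistics, see \cite{Wa}.
Iterating a one step estimate is the usual route to discrete time mean field
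limits \cite{DM,LB:MD:Mu,Vu}, but those works deal with conditionally
independent updates. The general criterion of Gottlieb \cite{Go} allows
dependent updates, but is qualitative. Our proof relies on no result from these
papers.

Section~\ref{sec:main} contains the definitions, the theorem and its whole
proof. Section~\ref{sec:occ}, which is not needed for the proof, uses some
occupancy models to show in which respects the statement cannot be improved.

\section{Construction and main result}
\label{sec:main}

Let $\mathcal{P}(S)$ be the set of probability measures on a countable set $S$.
We write $p(s)$ for $p(\{s\})$ and use the total variation distance
\begin{equation*}
  \Vert p-q\Vert
  :=\sup_{A\subseteq S}\big(p(A)-q(A)\big)
  =\frac12\sum_{s\in S}|p(s)-q(s)|.
\end{equation*}
Finite signed measures on $\integer_+:=\{0,1,2,\dots\}$ are also viewed as
vectors of $\ell^2(\integer_+)$, with scalar product $\langle\cdot,\cdot\rangle$
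and norm $|\cdot|_2$. The empirical measure of $\xi\in\integer_+^L$ is
$\rho_L(\xi):=L^{-1}\sum_{x=1}^L\delta_{\xi_x}$, where $\delta_n$ is the unit
mass at $n$. Throughout $L\geq2$, time is discrete, and constants do not depend
on $L$. Results of \cite{Ca:Po} are numbered as in its arXiv version.

\subsection{Propagation of chaos of the GRBB process}

We begin by recalling the setting of \cite{Ca:Po}.

\begin{de}
  \label{de:grbb}
  A GRBB process is a Markov chain $(\eta^L(t))_{t\geq0}$ on $\integer_+^L$
  with the following transitions. Given $\eta^L(t)=\xi$, and with
  $q:=\rho_L(\xi)$,
  \begin{equation}
    \label{eq:grbb}
    \eta^L_x(t+1)=(\xi_x-1)^++B^{L,q}_x,
    \qquad x=1,\dots,L.
  \end{equation}
  The vector $B^{L,q}\in\integer_+^L$ is sampled afresh at each step from a
  distribution that depends only on $L$ and $q$, and its coordinates add up to
  $(1-q(0))L$.
\end{de}

\begin{de}
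  \label{de:nl}
  Let $\psi\colon q\mapsto\mu^q$ map $\mathcal{P}(\integer_+)$ into itself. The
  $\psi$-nonlinear process $(\eta(t))_{t\geq0}$ on $\integer_+$ evolves by
  \begin{equation*}
    \eta(t+1)=(\eta(t)-1)^++B(t),
  \end{equation*}
  where $B(t)$ is independent of the past and has distribution $\mu^{Q(t)}$, and
  $Q(t)$ is the distribution of $\eta(t)$.
\end{de}

The two processes are tied together by the following assumption.

\begin{con}
  \label{con:1}
  There is a constant $C$ such that, for every $L$ and every
  $q\in\rho_L(\integer_+^L)$, the distribution of $B^{L,q}$ is invariant under
  permutations of the coordinates, and the distribution $\nu_L^q$ of
  $(B_1^{L,q},B_2^{L,q})$ satisfies
  \begin{equation*}
    \Vert\nu_L^q-\mu^q\otimes\mu^q\Vert\leq\frac{C}{L}.
  \end{equation*}
\end{con}

Our result compares $Q_L(t):=\rho_L(\eta^L(t))$ with $Q(t)$.

\begin{teo}
  \label{teo:main}
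  Assume Condition~\ref{con:1}, and that $\psi$ is Lipschitz in total variation
  with constant $\lambda$. Given $T\in\integer_+$ and $\delta>0$, set
  $\epsilon:=\delta/(\lambda+3)^T$ and choose an integer $m\geq1$ such that
  $Q(t)([m,+\infty))\leq\epsilon$ for $1\leq t\leq T$. Then, for every $L$ and
  every distribution of $\eta^L(0)$,
  \begin{equation}
    \label{eq:main}
    \PP\Big(\max_{0\leq t\leq T}\Vert Q_L(t)-Q(t)\Vert>\delta\Big)
    \leq\PP\Big(\Vert Q_L(0)-Q(0)\Vert>\epsilon\Big)
    +\frac{(2+4C)\,Tm}{\epsilon^2L}.
  \end{equation}
  In particular, let $\alpha\in(0,1]$. If for every $\delta>0$ there is a
  constant $c$ such that
  \begin{equation}
    \label{eq:hyp}
    \PP\Big(\Vert Q_L(0)-Q(0)\Vert>\delta\Big)\leq\frac{c}{L^\alpha},
  \end{equation}
  then for every $\delta>0$ and $T\in\integer_+$ there is a constant $c'$ such
  that
  \begin{equation}
    \label{eq:concl}
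    \PP\Big(\max_{0\leq t\leq T}\Vert Q_L(t)-Q(t)\Vert>\delta\Big)
    \leq\frac{c'}{L^\alpha}.
  \end{equation}
\end{teo}

Theorem~2.5 of \cite{Ca:Po} is the case $\alpha=1/2$, with the additional
assumptions that $\eta^L(0)$ is symmetric and $\sup_L\EE\eta_1^L(0)<+\infty$.
The quantifier on $\delta$ is left implicit there. The one written above is the
one used in the proof of \cite{Ca:Po}, whose induction lowers the threshold at
each step, and Section~\ref{sec:cla} shows that it is needed.

\begin{proof}
  An admissible $m$ exists because $Q(1),\dots,Q(T)$ are finitely many
  probability measures. Neither $\epsilon$ nor $m$ depends on $L$, so the second
  assertion follows from \eqref{eq:main}, which we now prove.

  Let $F(q)$ be the image of $q\otimes\mu^q$ under $(k,b)\mapsto(k-1)^++b$, so
  that $Q(t+1)=F(Q(t))$. Taking images does not increase the total variation
  distance. Hence, changing one factor at a time,
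  \begin{equation}
    \label{eq:lip}
    \Vert F(p)-F(q)\Vert
    \leq\Vert p-q\Vert+\Vert\mu^p-\mu^q\Vert
    \leq(1+\lambda)\Vert p-q\Vert.
  \end{equation}

  We first claim that the one step error $\Delta_t:=Q_L(t+1)-F(Q_L(t))$
  satisfies
  \begin{equation}
    \label{eq:step}
    \EE|\Delta_t|_2^2\leq\frac{2+4C}{L}.
  \end{equation}
  Condition on $\eta^L(t)=\xi$ and let $q:=\rho_L(\xi)$. By \eqref{eq:grbb} and
  the definition of $F$,
  \begin{equation*}
    \Delta_t=\frac1L\sum_{x=1}^Lz_x(B_x^{L,q}),
    \qquad\text{where}\qquad
    z_x(b):=\delta_{(\xi_x-1)^++b}-\sum_{a\geq0}\mu^q(a)\,\delta_{(\xi_x-1)^++a}.
  \end{equation*}
  Each $z_x(b)$ is the difference of two nonnegative vectors of norm at most
  one, so $|z_x(b)|_2^2\leq2$. Moreover $z_x$ has mean zero under $\mu^q$. The
  function $(a,b)\mapsto\langle z_x(a),z_y(b)\rangle$ is therefore bounded by
  $2$ in modulus and has mean zero under $\mu^q\otimes\mu^q$. For $x\neq y$ the
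  pair $(B_x^{L,q},B_y^{L,q})$ has distribution $\nu_L^q$, and so
  \begin{equation*}
    \EE\big\langle z_x(B_x^{L,q}),z_y(B_y^{L,q})\big\rangle
    \leq4\Vert\nu_L^q-\mu^q\otimes\mu^q\Vert\leq\frac{4C}{L}.
  \end{equation*}
  In the expansion of $|\Delta_t|_2^2$ the diagonal terms thus contribute at
  most $2/L$ to the conditional mean, and the others at most $4C/L$. Averaging
  over $\xi$ gives \eqref{eq:step}.

  Next set $d_t:=\Vert Q(t)-Q_L(t)\Vert$. Let $0\leq t<T$, let
  $A\subseteq\integer_+$ and put $A':=A\cap[0,m)$. By the choice of $m$, and
  then by \eqref{eq:lip} and the Cauchy--Schwarz inequality,
  \begin{align*}
    Q(t+1)(A)-Q_L(t+1)(A)
    &\leq\epsilon+Q(t+1)(A')-Q_L(t+1)(A')\\
    &=\epsilon+F(Q(t))(A')-F(Q_L(t))(A')-\Delta_t(A')\\
    &\leq\epsilon+(1+\lambda)d_t+\sqrt m\,|\Delta_t|_2.
  \end{align*}
  Taking the supremum over $A$, the last line is a bound for $d_{t+1}$.

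  Consider the event that $d_0\leq\epsilon$ and
  $\sqrt m\,|\Delta_t|_2\leq\epsilon$ for all $t<T$. On this event
  $d_{t+1}\leq(1+\lambda)d_t+2\epsilon$ for $t<T$, and hence
  $d_t\leq(\lambda+3)^t\epsilon\leq\delta$ for all $t\leq T$. By
  \eqref{eq:step} and Markov's inequality, its complement has probability at
  most $\PP(d_0>\epsilon)+(2+4C)Tm/(\epsilon^2L)$. This is \eqref{eq:main}.
\end{proof}

\begin{re}
  The constant $c'$ depends on the nonlinear process through $m$. Under the
  additional assumptions of \cite{Ca:Po} this dependence can be removed, so no
  uniformity has been lost. Assume \eqref{eq:hyp}, that $\eta^L(0)$ is
  symmetric, and that $M:=\sup_L\EE\eta^L_1(0)<+\infty$. Since the number of
  balls is conserved, $\EE Q_L(t)([m,+\infty))\leq M/m$ for all $m\geq1$. By
  \eqref{eq:concl} and bounded convergence, $Q(t)([m,+\infty))\leq M/m$ as well.
  One can therefore take $m=\lfloor M/\epsilon\rfloor+1$ in \eqref{eq:main}.
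\end{re}

\begin{re}
  If the initial occupation numbers are independent, with an arbitrary common
  distribution $Q(0)$, then \eqref{eq:hyp} holds with $\alpha=1$. Indeed
  $\EE|Q_L(0)-Q(0)|_2^2\leq1/L$, and the truncation used in the proof gives
  $d_0\leq Q(0)([k,+\infty))+\sqrt k\,|Q_L(0)-Q(0)|_2$ for every $k\geq1$. It
  remains to fix $k$ so that the first term is at most $\delta/2$, and to apply
  Markov's inequality.
\end{re}

\section{Occupancy models}
\label{sec:occ}

Section~3 of \cite{Ca:Po} verifies Condition~\ref{con:1} and the Lipschitz
property for the Fermi--Dirac, Maxwell--Boltzmann and Bose--Einstein rules, so
Theorem~\ref{teo:main} applies to all three. Here we use the first two to
discuss the role of $\delta$, and a variant of the first to show that the order
$1/L$ is optimal. In this section $r:=1-q(0)$.

\subsection{Fermi--Dirac and Maxwell--Boltzmann statistics}
\label{sec:cla}

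Under the Fermi--Dirac rule $B^{L,q}$ is uniform among the vectors of
$\{0,1\}^L$ with $rL$ ones. Let $\mu^q$ be the Bernoulli distribution of mean
$r$, so that $\lambda=1$. As in Theorem~3.1 of \cite{Ca:Po}, the four entries of
$\nu_L^q-\mu^q\otimes\mu^q$ all have modulus
$|\Cov(B_1^{L,q},B_2^{L,q})|=r(1-r)/(L-1)$. Therefore
\begin{equation}
  \label{eq:fd}
  \Vert\nu_L^q-\mu^q\otimes\mu^q\Vert=\frac{2r(1-r)}{L-1}\leq\frac1L.
\end{equation}

The next example shows that \eqref{eq:hyp} for a single $\delta$ does not imply
\eqref{eq:concl} for the same $\delta$, even under the additional assumptions of
\cite{Ca:Po}.

\begin{pro}
  Consider the Fermi--Dirac rule. At time zero put two balls in each of
  $\lfloor L/2\rfloor$ uniformly chosen bins, leave the other bins empty, and
  let $Q(0):=\delta_0$. Then $\Vert Q_L(0)-Q(0)\Vert\leq1/2$ for every $L$,
  while $\Vert Q_L(1)-Q(1)\Vert\to3/4$ in probability as $L\to+\infty$.
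\end{pro}

\begin{proof}
  The initial distance equals $\lfloor L/2\rfloor/L$, and $Q(1)=\delta_0$. Let
  $q:=(\delta_0+\delta_2)/2$. Since $\Vert Q_L(0)-q\Vert\leq1/L$, we can apply
  Theorem~\ref{teo:main} to the nonlinear process started from $q$, and obtain
  $Q_L(1)\to F(q)$ in probability. The measure $F(q)$ is binomial with
  parameters $2$ and $1/2$, so its distance from $\delta_0$ is $3/4$.
\end{proof}

\begin{re}
  Nor can $c'$ be chosen independently of $\delta$, even when $c$ can. Under
  the Maxwell--Boltzmann rule the released balls choose their bins uniformly and
  independently. Condition~\ref{con:1} then holds with $C=4$ and $\mu^q$ the
  Poisson distribution of mean $r$, by Theorem~3.3 of \cite{Ca:Po}, and $\psi$
  is Lipschitz. Start from one ball per bin, so that $Q_L(0)=Q(0)=\delta_1$. The
  support of $Q(1)$ is infinite and that of $Q_L(1)$ is finite. Hence, for every
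  $L$, $\PP(\Vert Q_L(1)-Q(1)\Vert>\delta)\to1$ as $\delta\downarrow0$.
\end{re}

\subsection{Perturbed Fermi--Dirac statistics}

Consider the following rule. With probability $1-1/L$ the released balls follow
the Fermi--Dirac rule, and with probability $1/L$ they all go to a single
uniformly chosen bin. Let $\mu^q$ again be the Bernoulli distribution of mean
$r$.

\begin{pro}
  This rule satisfies the assumptions of Theorem~\ref{teo:main} with $C=2$ and
  $\lambda=1$. If every bin initially contains one ball and $Q(0):=\delta_1$,
  then $Q_L(0)=Q(0)$ and
  \begin{equation*}
    \PP\Big(\Vert Q_L(1)-Q(1)\Vert>\delta\Big)=\frac1L
    \qquad\text{for all }\delta\in(0,1).
  \end{equation*}
  In particular the second assertion of Theorem~\ref{teo:main} fails for every
  $\alpha>1$.
\end{pro}

\begin{proof}
  The rule is symmetric, and its total variation distance from the Fermi--Dirac
  rule is at most $1/L$. Together with \eqref{eq:fd} this gives
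  Condition~\ref{con:1} with $C=2$. We have $Q(1)=F(\delta_1)=\delta_1$. If the
  first step follows the Fermi--Dirac rule, each bin gets one ball back and
  $Q_L(1)=\delta_1$. Otherwise one bin holds $L\geq2$ balls and the others are
  empty, so $\Vert Q_L(1)-\delta_1\Vert=1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{An:DP:Fi}
L.~Andreis, P.~Dai Pra, M.~Fischer.
\emph{McKean--Vlasov limit for interacting systems with simultaneous jumps}.
Stoch. Anal. Appl. \textbf{36} (2018), 960--995.

\bibitem{Be:Cl:Na:Pa:Po}
L.~Becchetti, A.~Clementi, E.~Natale, F.~Pasquale, G.~Posta.
\emph{Self-stabilizing repeated balls-into-bins}.
Distrib. Comput. \textbf{32} (2019), 59--68.

\bibitem{Ca:Po:19}
N.~Cancrini, G.~Posta.
\emph{Propagation of chaos for a balls into bins model}.
Electron. Commun. Probab. \textbf{24} (2019), no.~1, 1--9.

\bibitem{Ca:Po}
N.~Cancrini, G.~Posta.
\emph{Propagation of chaos for a general balls into bins dynamics}.
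Electron. J. Probab. \textbf{26} (2021), 1--20. arXiv:1906.03876.

\bibitem{DM}
P.~Del Moral.
\emph{Feynman--Kac formulae. Genealogical and interacting particle systems with
applications}. Springer, New York, 2004.

\bibitem{Go}
A.~D. Gottlieb.
\emph{Markov transitions and the propagation of chaos}.
arXiv:math/0001076, 2000.

\bibitem{Ka}
M.~Kac.
\emph{Foundations of kinetic theory}.
Proceedings of the Third Berkeley Symposium on Mathematical Statistics and
Probability, vol.~III, 171--197. University of California Press, 1956.

\bibitem{LB:MD:Mu}
J.-Y. Le Boudec, D.~McDonald, J.~Mundinger.
\emph{A generic mean field convergence result for systems of interacting
objects}. Proceedings of QEST 2007, 3--18.

\bibitem{Sc}
H.~Scheff\'e.
\emph{A useful convergence theorem for probability distributions}.
Ann. Math. Statist. \textbf{18} (1947), 434--438.

\bibitem{Sz}
A.-S. Sznitman.
\emph{Topics in propagation of chaos}.
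\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX--1989, Lecture Notes in
Math. 1464, 165--251. Springer, Berlin, 1991.

\bibitem{Vu}
J.~Vuckovic.
\emph{Propagation of chaos for nonlinear Markov chains}.
arXiv:2602.07537, 2026.

\bibitem{Wa}
B.~Waggoner.
\emph{$\ell_p$ testing and learning of discrete distributions}.
arXiv:1412.2314, 2014.

\end{thebibliography}

\end{document}
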